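# A SQUARE-ROOT BARRIER FOR FIXED-CORE CERTIFIED MULTIPLE KERNEL CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel Certified Multiple Kernel Clustering (BC-MKC) certifies a partition against spectral-norm kernel perturbations by charging the entire eigenspace error to every sample. We determine how much of the resulting worst-case loss an efficient verifier can avoid. We consider rank-$r$ embeddings with eigengap $\gamma$, $k$ clusters of equal size $q$, centroid cores, nominal margins at least $1/3$, and row norms at least $1/\sqrt{2q}$. **First**, under a weak-feedback condition, we show that weight re-optimization changes the true robustness radius by only a constant factor. **Second**, for every fixed $r\ge4$ and $2\le k\le 2r-5$, we prove that it is NP-hard to distinguish a partition that withstands all perturbations of norm $\gamma/4$ from one that breaks at norm $7\gamma/\sqrt q$. **Then**, for these $r,k$ and assuming $\mathsf P\ne\mathsf{NP}$, we deduce that the best worst-case ratio of true to certified radius attainable in polynomial time is $\Theta(\sqrt q)$, with absolute constants. The ratio of BC-MKC is $\Theta(\sqrt{rq})$, so it can be improved by a factor of order $\sqrt r$ and no more. **Finally**, if the verifier may abstain whenever a margin can be pushed down to $\eta$, the optimal ratio for fixed $r$ becomes $\Theta(\eta^{-1/2})$. This holds from $\eta=q^{-1+\delta}$, for any fixed $\delta>0$, up to a small constant.

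## 1 INTRODUCTION

Multiple kernel clustering (MKC) fuses several similarity matrices and reads a partition from the leading eigenvectors of the result. The recent BC-MKC framework (Anonymous, 2027) adds a robustness certificate. It normalizes the rows of the embedding, forms *cores* as fixed linear combinations of these rows, and assigns each sample to the nearest core. Its Theorem 2 gives a perturbation budget below which the assignments cannot change, even after the kernel weights are re-optimized.

That budget shrinks with the sample size. An eigengap $\gamma$ protects the eigenspace against perturbations of order $\gamma$, but for $n$ samples and fixed rank the certificate reaches at most order $\gamma/\sqrt n$. A similar square-root loss in statistical analyses of spectral methods was removed by row-wise perturbation theory (Cape et al., 2019; Abbe et al., 2020). One might expect a sharper verifier to remove it here too.

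Three questions arise: (1) *is the loss caused by weight re-optimization?* (2) *can an efficient verifier avoid it when the nominal margins are large?* and (3) *how much is gained by letting the verifier abstain near ties?*

We answer them for balanced partitions with centroid cores, constant margins, and no short rows. The obstruction lies in the decoder. Row normalization applies a saturating function to each sample, and a recomputed core adds up the results. Such sums can encode NP-hard problems.

Our contributions are:

- **Reduction to the fused kernel.** Under weak feedback, the radius of a re-optimized kernel bank is between $1/4$ and $3/2$ times that of its fused kernel.
- **A tight square-root barrier.** Let $r\ge4$ and $2\le k\le2r-5$. This range contains every $r=k\ge5$ and the BC-MKC default $r=2k$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time verifier always comes within a factor $\sqrt q/26$ of the true radius. A factor $140\sqrt q$ is achievable.
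- **A tight trade-off with tolerance.** For fixed $r,k$ in this range and $q^{-1+\delta}\le\eta\le\eta_0$, where $\eta_0$ is an absolute constant, the optimal factor at margin tolerance $\eta$ is $\Theta(\eta^{-1/2})$ unless $\mathsf P=\mathsf{NP}$. The upper bound comes from a new verifier.

## 2 RELATED WORK

### 2.1 Stability of Spectral Clustering

Perturbation analyses of row-normalized spectral clustering go back to Ng et al. (2001). Row-wise bounds improve on Davis & Kahan (1970) when the perturbation is random or has additional structure (Cape et al., 2019; Abbe et al., 2020; Damle & Sun, 2020). Lin et al. (2026) prove such bounds for multi-kernel clustering. Andreotti et al. (2021) study the distance to a graph Laplacian whose eigengap vanishes. Gokavarapu et al. (2026) give statistical clustering certificates and an information-theoretic lower bound for vanishing gaps. These works do not address the complexity of approximating the distance to a label change.

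### 2.2 Hardness of Certification

Exact verification of ReLU networks is NP-hard (Katz et al., 2017), and Weng et al. (2018) prove logarithmic inapproximability of their $\ell_1$ robustness radius. For spectral clustering labels, the closest work is BC-MKC, which gives a sufficient condition and lists tighter bounds as future work. We know of no published inapproximability result for this radius.

We use several existing ideas. The link between copositivity and hard local optimality questions is due to Murty & Kabadi (1987). The copositive form of the independence number comes from Motzkin & Straus (1965) and de Klerk & Pasechnik (2002). Writing a kernel as an average of cosines is Bochner's representation, as used by Rahimi & Recht (2007). Our Max-Cut gadget counts violated linear relations, in the spirit of Amaldi & Kann (1995). Our tolerant verifier uses Stewart's (1973) coordinates for invariant subspaces and the classical conversion of residuals into backward errors (Kahan et al., 1982).

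### 2.3 Preliminaries

**Spectral bounds.** All kernels and perturbations are real symmetric, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $K$ have eigengap $\gamma=\lambda_r-\lambda_{r+1}>0$, orthonormal top-$r$ basis $U$, and projector $P=UU^\top$. Any top-$r$ projector $\widetilde P$ of $K+E$ satisfies

$$\|\widetilde P-P\|\le\frac{\|E\|}{\gamma-\|E\|}\ \ \text{if }\|E\|<\frac\gamma2,\qquad \|\widetilde P-P\|_F\le L\|E\|,\quad L=\frac{2\sqrt{2r}}{\gamma}\tag{1}$$

(Davis & Kahan, 1970; Yu et al., 2015). If $\|E\|<\gamma/2$, the gap stays positive by Weyl's inequality. For orthonormal bases $V,V'$ of equal size, with $O$ ranging over orthogonal matrices,

$$\|VV^\top-V'V'^\top\|=\|(I-VV^\top)V'\|\le\min_O\|V'O-V\|\le\sqrt2\,\|VV^\top-V'V'^\top\|.\tag{2}$$

**Fixed-core decoder.** Fix labels $c_i\in[k]$, with $k\ge2$, and a nonnegative matrix $A\in\mathbb R^{n\times k}$ whose columns sum to one. For $V\in\mathbb R^{n\times r}$ with nonzero rows $V_i$, put

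$$z_i=\frac{V_i}{\|V_i\|},\qquad g_c=\sum_\ell A_{\ell c}z_\ell,\qquad \mathcal M_{id}(V)=\|z_i-g_d\|^2-\|z_i-g_{c_i}\|^2\quad(d\ne c_i).$$

Let $\mathcal M(V)$ be the smallest of these margins. It is unchanged by right rotations of $V$. As in BC-MKC, $A$ is frozen and the cores $g_c$ are recomputed after a perturbation. We write $u_i$ for the rows of $U$, $\nu=\min_i\|u_i\|$, and $\tau=\mathcal M(U)$.

## 3 PROPOSED

### 3.1 Formulation

**Radius and loss.** For $\eta\ge0$, call a symmetric matrix *$\eta$-safe* if its $r$-th eigengap is positive, its top-$r$ basis $\widetilde U$ has no zero row, and $\mathcal M(\widetilde U)>\eta$. Define

$$\rho_\eta=\inf\{\|E\|:K+E\text{ is not }\eta\text{-safe}\}.$$

The true robustness radius is $\rho_0$. A perturbation of norm $\gamma/2$ can close the gap, so $\rho_\eta\le\rho_0\le\gamma/2$.

A verifier has *loss $\Gamma$ at tolerance $\eta$* if it always outputs a number $\widehat\rho$ with

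$$\rho_\eta/\Gamma\le\widehat\rho\le\rho_0 .$$

The certificate must always be sound. A positive tolerance only weakens the benchmark against which it is measured.

**Weight re-optimization.** Consider a bank $K_1,\dots,K_M$, a prior $\boldsymbol\beta_0$ in the simplex $\Delta_M$, and $\mu>0$. Following BC-MKC, call $(\boldsymbol\beta,P)$ *self-consistent* if $P$ is a top-$r$ projector of $K(\boldsymbol\beta)=\sum_j\beta_jK_j$ and

$$\boldsymbol\beta=\Pi_{\Delta_M}\big[\boldsymbol\beta_0+\mu^{-1}(\operatorname{Tr}K_jP)_j\big].$$

We take the nominal pair to be exact and given, and set $K=K(\boldsymbol\beta)$. Let $\mathcal F_\varepsilon$ contain the fused kernels of all self-consistent pairs of all banks $(K_j+E_j)_j$ with $\max_j\|E_j\|\le\varepsilon$. The bank radius $\rho_\eta^{\rm bank}$ is the infimum of those $\varepsilon$ for which $\mathcal F_\varepsilon$ contains a matrix that is not $\eta$-safe.

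**Assumption 1** (Weak feedback). *With $\kappa=\|(\|K_j\|)_j\|$ and $B_K=\|(\|K_j\|_F)_j\|/\mu$, we have $\chi=L\kappa B_K\le1/2$ and $\kappa r\sqrt M\le\mu$.*

Here $\chi$ is the contraction coefficient of BC-MKC. For positive semidefinite trace-one kernels, the second condition holds whenever $\mu\ge rM$.

**Theorem 1** (Re-optimization costs a constant). *Under Assumption 1, $\rho_\eta/4\le\rho^{\rm bank}_\eta\le3\rho_\eta/2$ for every $\eta\ge0$.*

We may therefore work with the fused kernel alone. The proof is in Appendix B.

### 3.2 Hardness and Certification

The next assumption excludes unbalanced clusters, small cores, short rows, and nominal near-ties.

**Assumption 2** (Balanced regular instance). *The kernel $K$ is rational and positive semidefinite, with trace one and $\gamma>0$. Every cluster has $q=n/k$ samples, and $A_{\ell c}=\mathbf 1\{c_\ell=c\}/q$. Moreover, $\nu^2\ge1/(2q)$ and $\tau\ge1/3$.*

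**Theorem 2** (Hardness of certification). *There are absolute constants $C,\eta_0>0$ with the following property. Fix $r\ge4$, $2\le k\le2r-5$, and $\delta\in(0,1)$. Let $\eta=\eta(q)$ be rational and computable in time polynomial in $q$. Suppose that one of the following holds for all large $q$:*

*(a) $0\le\eta\le q^{-1-\delta}$, in which case put $\varepsilon_\star=\gamma\sqrt{40/q}$;*

*(b) $q^{-1+\delta}\le\eta\le\eta_0$, in which case put $\varepsilon_\star=C\gamma\sqrt\eta$.*

*Then, on instances satisfying Assumption 2, it is NP-hard to distinguish these two cases:*

- ***Stable:*** *$K+E$ is $\eta$-safe whenever $\|E\|\le\gamma/4$.*
- ***Fragile:*** *each of $q/10$ samples can be made strictly closer to another core than to its own by some $E$, depending on the sample, with $\|E\|\le\varepsilon_\star$. The matrix $K+E$ has the same eigenvalues as $K$ and yields a different partition.*

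The attacks thus preserve positive semidefiniteness, the trace, and the eigengap. We now describe the construction. The proof is in Appendix B.

**Signed saturating sums.** Normalizing the vector $(1,t)$ lowers its first coordinate by

$$\phi(t)=1-(1+t^2)^{-1/2}.$$

A *signed system* consists of signs $\sigma_\ell\in\{\pm1\}$ and vectors $w_\ell\in\mathbb Z^N$ for $\ell\in[J]$. Its value and energy at $y\in\mathbb R^N$ are

$$F(y)=\sum_{\ell}\sigma_\ell\,\phi(w_\ell^\top y),\qquad \mathcal E(y)=\sum_\ell(w_\ell^\top y)^2 .$$

**The hard kernel.** Take an integer $m\ge2\max\{J,r\}$ and a rational $s\in(0,1/2]$, and put $q=20m$. Each sample $i$ receives an *anchor* $a_i\in\{\pm e_1,\dots,\pm e_{r-1}\}$ and a linear form $v_i(x,y)$ in $x\in\mathbb R^m$ and $y\in\mathbb R^N$. Let $\bar x$ denote the mean of the entries of $x$.

Assign clusters $2,\dots,k$ distinct anchors from $\pm e_3,\dots,\pm e_{r-1}$. This is possible because $k-1\le2(r-3)$. All $q$ samples of such a cluster have its anchor and the zero form. Call $j\in\{3,\dots,r-1\}$ *spare* if neither $e_j$ nor $-e_j$ was used, and let $f\le m/2$ be the number of spare indices. Cluster 1 is given in Table 1.

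| Group | Size | Anchor | Forms |
|---|---|---|---|
| Targets | $2m$ | $-e_2$ | $\pm x_h$ for each $h\in[m]$ |
| Mirrors | $2m$ | $e_2$ | $\pm x_h$ for each $h\in[m]$ |
| Ballast | $8m$ | $e_2$ | $0$ |
| Offsets | $2m$ | $e_1$ | $\pm s\bar x$, each $m$ times |
| Gadget | $2J$ | $\sigma_\ell e_1$ | $\pm w_\ell^\top y$ for each $\ell\in[J]$ |
| Spare | $2f$ | $\pm e_j$ for each spare $j$ | $0$ |
| Padding | the rest | $\pm e_1$ | $0$ |

Table 1: The $20m$ samples of cluster 1. Padding brings the number of anchors $e_1$ to $6m-f$ and the number of anchors $-e_1$ to $2m-f$.

Let $n_j$ count the samples anchored at $\pm e_j$. Then $7m\le n_1\le8m$, $n_2=12m$, and $2\le n_j\le40m$ for all $j$. Let $U_0\in\mathbb R^{n\times(r-1)}$ have row $a_i/\sqrt{n_j}$ when $a_i=\pm e_j$. Its columns are orthonormal.

Let $\mathcal W\subset\mathbb R^n$ be the space of all vectors $v(x,y)$, with orthogonal projector $P_{\mathcal W}$. Nonzero forms occur in opposite pairs with a common anchor, so $\mathcal W$ is orthogonal to the columns of $U_0$. Set

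$$v^\circ=\frac{v(\mathbf 1,0)}{\|v(\mathbf 1,0)\|},\qquad \gamma=\frac{s^2}{10^6m},\qquad K=2U_0U_0^\top+P_{\mathcal W}+\gamma\,v^\circ v^{\circ\top}.\tag{3}$$

This matrix is rational and computable in polynomial time. It has top-$r$ basis $[U_0,v^\circ]$ and eigengap $\gamma$. Dividing by its trace rescales the gap and all radii equally.

A perturbation of norm $\gamma/4$ barely moves $U_0$, but it can turn $v^\circ$ inside $\mathcal W$. Setting one $x_h$ to zero is cheap and brings two targets almost to the decision boundary. Whether they cross depends on $F$, which shifts the core of cluster 1.

**Proposition 1** (Embedding a signed system). *The instance $K/\operatorname{Tr}K$ satisfies Assumption 2. Moreover:*

*(i) If $F\ge0$ on $\mathbb R^N$, then $K+E$ is $(s^2/256)$-safe whenever $\|E\|\le\gamma/4$.*

*(ii) If $F(y^\star)\le-2ms^2$ and $\mathcal E(y^\star)\le m$ for some $y^\star$, then the Fragile case holds with $\varepsilon_\star=\gamma\sqrt{(1+\mathcal E(y^\star))/m}$.*

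**Matching verifiers.** Part (i) of the next theorem is a routine use of Eq. (1) in the spectral norm. Part (ii) linearizes the cores while treating the tested sample's own row exactly.

**Theorem 3** (Efficient certificates).

*(i) If $\nu>0$ and $\tau>\eta\ge0$, then $\rho_\eta\ge\gamma\nu(\tau-\eta)/64$. Under Assumption 2, this gives a polynomial-time verifier with loss $140\sqrt q$ at tolerance $0$.*

*(ii) Under Assumption 2, for rational $0<\eta\le1/6$, there is a verifier with loss $O(\sqrt{r/\eta})$ at tolerance $\eta$. Its running time is polynomial in the input length, even when $r$ is part of the input.*

The algorithm is in Appendix A and the proof is in Appendix B.

## 4 CONSEQUENCES

### 4.1 Optimal Loss

**Corollary 1.** *Fix $r,k,\delta$ as in Theorem 2 and assume $\mathsf P\ne\mathsf{NP}$. On instances satisfying Assumption 2, a polynomial-time verifier can attain loss $140\sqrt q$ at tolerance $0$, but not $\sqrt q/26$. For $\eta$ as in Theorem 2(b), the optimal loss is $\Omega(\eta^{-1/2})$ and $O(\sqrt r\,\eta^{-1/2})$.*

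*Proof.* The upper bounds are Theorem 3. A verifier with loss below $\gamma/(4\varepsilon_\star)$ outputs more than $\varepsilon_\star$ on Stable instances and at most $\varepsilon_\star$ on Fragile ones. It therefore separates the cases of Theorem 2. Finally, $4\sqrt{40}<26$. ∎

Our reductions are many-one and send negative instances of an NP-hard problem to Stable kernels. Hence, unless $\mathsf{NP}=\mathsf{coNP}$, no sound proof system with polynomial-time checking has polynomial-length proofs of $\rho_0>\varepsilon_\star$ for all Stable kernels.

The hardness transfers to banks without loss. Take $M$ copies of $K$, with $\mu$ large enough for Assumption 1. Then $\mathcal F_\varepsilon$ is exactly the ball of radius $\varepsilon$ around $K$: every fused perturbation is a convex combination of the $E_j$, and $E_j=E$ realizes $K+E$.

### 4.2 Comparison with BC-MKC

Suppose Assumptions 1–2 hold, all budgets equal $\varepsilon$, and the solver residuals vanish. The projector allowance $R_P$ in Theorem 2 of BC-MKC then lies in $[L\varepsilon,4L\varepsilon]$. That theorem requires $R_P<\nu$. Its margin test succeeds once $R_P$ is a small constant times $\nu$, because its factors $h_{ic}$ are at most $2/\nu^2$ and squared distances are at most $4$.

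BC-MKC therefore certifies a radius of order $\gamma\nu/\sqrt r$, and its loss is $O(\sqrt{rq})$. Our Stable kernels have $\nu^2\le1/q$ and $\rho_0\ge\gamma/4$, so this order is attained. Table 2 collects the bounds.

| Verifier | Tolerance | Worst-case loss |
|---|---|---|
| BC-MKC | $0$ | $\Theta(\sqrt{rq})$ |
| Theorem 3(i) | $0$ | $\le140\sqrt q$ |
| Any polynomial-time verifier | $0$ | $>\sqrt q/26$ |
| Theorem 3(ii) | $0<\eta\le1/6$ | $O(\sqrt{r/\eta})$ |
| Any polynomial-time verifier | $q^{-1+\delta}\le\eta\le\eta_0$ | $\Omega(1/\sqrt\eta)$ |

Table 2: Loss on balanced regular instances with $r\ge4$ and $2\le k\le2r-5$. The bounds for arbitrary verifiers assume $\mathsf P\ne\mathsf{NP}$.

### 4.3 Limitations and Future Work

*i) Worst-case scope.* The hard kernels have a polynomially small eigengap, negative entries, and one diffuse cluster. We make no claim for Gaussian kernels or for particular datasets, where sharper verifiers may help. *ii) Parameter range.* Among pairs with $k\le r$, the lower bounds leave open $r\le3$ and $r=k=4$. We also do not determine the exact order of the loss for $\eta=q^{-1+o(1)}$, or whether Theorem 3(ii) needs the factor $\sqrt r$.

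## 5 CONCLUSION

On balanced regular instances in the stated rank range, the worst-case loss of the BC-MKC certificate can be reduced by a factor of order $\sqrt r$. The remaining factor $\sqrt q$ is unavoidable in polynomial time unless $\mathsf P=\mathsf{NP}$. A better guarantee needs either more structure in the kernel or a margin tolerance, and for fixed rank we have matching bounds on what a tolerance gains.

## REFERENCES

E. Abbe, J. Fan, K. Wang, and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 1995.

E. Andreotti, D. Edelmann, N. Guglielmi, and C. Lubich. Measuring the stability of spectral clustering. *Linear Algebra and its Applications*, 2021.

Anonymous. Bilevel certified multiple kernel clustering. Under review at *ICLR*, 2027.

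S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

J. Cape, M. Tang, and C. E. Priebe. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Annals of Statistics*, 2019.

A. Damle and Y. Sun. Uniform bounds for invariant subspace perturbations. *SIAM Journal on Matrix Analysis and Applications*, 2020.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 1970.

E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 2002.

C. Gokavarapu, S. B. Gosala, R. Muthu, V. Pasalapudi, and T. Kapakayala. Finite-sample certification and operating envelopes for spectral clustering and graph centrality. arXiv:2602.10566, 2026.

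D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Computational Complexity*, 2005.

W. Kahan, B. N. Parlett, and E. Jiang. Residual bounds on approximate eigensystems of nonnormal matrices. *SIAM Journal on Numerical Analysis*, 1982.

G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In *CAV*, 2017.

Z. Lin, G. Pan, Z. Zhang, and Y. Zhou. Multi-kernel spectral clustering: Entrywise eigenvector perturbation bounds and exact recovery. arXiv:2608.08704, 2026.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 1987.

A. Ng, M. Jordan, and Y. Weiss. On spectral clustering: Analysis and an algorithm. In *NeurIPS*, 2001.

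C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NeurIPS*, 2007.

G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review*, 1973.

T.-W. Weng, H. Zhang, H. Chen, Z. Song, C.-J. Hsieh, D. Boning, I. S. Dhillon, and L. Daniel. Towards fast computation of certified robustness for ReLU networks. In *ICML*, 2018.

Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 2015.

## SUMMARY OF THE APPENDIX

- §A states the tolerant verifier.
- §B proves Theorems 1–3 and Proposition 1.

## A VERIFICATION ALGORITHM

Let $\Lambda=U^\top KU$ and $\mathcal X=\{X\in\mathbb R^{n\times r}:U^\top X=0\}$. For $X\in\mathcal X$ with rows $X_\ell$, define

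$$\mathcal SX=X\Lambda-KX,\qquad \bar g_c(X)=g_c+\sum_\ell A_{\ell c}\frac{(I-z_\ell z_\ell^\top)X_\ell}{\|u_\ell\|},$$

where $z_\ell$ and $g_c$ are the nominal normalized rows and cores. Test $\mathsf T(t)$ *passes* if every $X\in\mathcal X$ with $\|\mathcal SX\|_F\le t$ satisfies, for all $i$ and $d\ne c_i$,

$$\|u_i+X_i\|\Big(\|\bar g_d\|^2-\|\bar g_{c_i}\|^2-\frac\eta2\Big)+2\langle u_i+X_i,\ \bar g_{c_i}-\bar g_d\rangle>0.\tag{4}$$

**Algorithm 1** Tolerant verifier

**Input:** $K$, $r$, the partition, and $\eta$. **Output:** a certified radius.

1. Set $t\leftarrow t_{\max}=\gamma\sqrt{\eta/(4C_1)}$, with the absolute constant $C_1\ge1$ from Eq. (12).
2. While $\mathsf T(t)$ fails, set $t\leftarrow t/2$.
3. Return $t/(2\sqrt r)$.

## B PROOF OF THEOREMS

We use one elementary estimate throughout.

**Lemma 1.** *If corresponding normalized rows of $V$ and $V'$ differ by at most $\xi$, their margins differ by at most $16\xi$. If every row of $V$ has norm at least $\nu'>\|V'-V\|$, then $V'$ has no zero row and the margins differ by at most $32\|V'-V\|/\nu'$.*

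*Proof.* Each distance $\|z_i-g_c\|$ lies in $[0,2]$ and changes by at most $2\xi$. Its square therefore changes by at most $8\xi$. For the second claim, use $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. ∎

### Proof of Theorem 1

It suffices to show that $\mathcal F_\varepsilon$ lies between the balls of radii $2\varepsilon/3$ and $4\varepsilon$ around $K$.

① **We first bound every re-optimized kernel.** Let $\widetilde K\in\mathcal F_\varepsilon$ have weights $\widetilde{\boldsymbol\beta}$ and projector $\widetilde P$. Nonexpansiveness of $\Pi_{\Delta_M}$, Eq. (1), and $|\operatorname{Tr}E_j\widetilde P|\le r\varepsilon$ give

$$\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|\le B_KL\|\widetilde K-K\|+r\sqrt M\varepsilon/\mu .$$

Hence $\|\widetilde K-K\|\le\varepsilon+\kappa\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|\le2\varepsilon+\|\widetilde K-K\|/2$, so $\|\widetilde K-K\|\le4\varepsilon$. This step is the feedback estimate of BC-MKC.

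② **Next, we realize an arbitrary perturbation $E$ of the fused kernel.** Let $\widetilde P$ be a top-$r$ projector of $K+E$. Put

$$\widetilde{\boldsymbol\beta}=\Pi_{\Delta_M}\big[\boldsymbol\beta_0+\mu^{-1}(\operatorname{Tr}K_j\widetilde P)_j\big],\qquad E_j=K+E-K(\widetilde{\boldsymbol\beta})\quad\text{for all }j.$$

A common $E_j$ shifts all scores equally, and $\Pi_{\Delta_M}$ ignores such shifts. Thus $(\widetilde{\boldsymbol\beta},\widetilde P)$ is self-consistent for the perturbed bank, with fused kernel $K+E$. Finally, $\|E_j\|\le\|E\|+\kappa B_KL\|E\|\le3\|E\|/2$. ∎

### Proof of Proposition 1

The function $\phi$ is even, increases with $|t|$, and takes values in $[0,1)$. It satisfies $\phi(t)\le t^2/2$ and $\phi(t)\ge1-1/|t|$. By concavity in $t^2$, also $\phi(t)\ge t^2/4$ for $|t|\le1$.

① **We first compute the cores of $V=[U_0,v]$ for a unit vector $v=v(x,y)\in\mathcal W$.** Every row has squared norm at least $1/(40m)=1/(2q)$. If $a_i=\pm e_j$, then

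$$z_i=(1-\phi(t_i))(a_i+t_ie_r),\qquad t_i=\sqrt{n_j}\,v_i .$$

For $d\ge2$, the core $g_d$ is the anchor of cluster $d$. In cluster 1, the $e_r$ components cancel in pairs, mirrors cancel targets, and spare samples cancel one another. Counting the remaining samples gives

$$g_1=p\,e_1+\tfrac25e_2,\qquad p=\frac{2-H}{10},\qquad H=\phi(\sqrt{n_1}\,s\bar x)+\frac{F(\sqrt{n_1}\,y)}{m}.\tag{5}$$

Since $|F|\le J\le m/2$, we have $-1/2\le H\le3/2$ and $0<p\le1/4$.

Let $Z^2=\|v(\mathbf 1,0)\|^2=4m+2ms^2\in[4m,4.5m]$. Table 1 gives $\langle v(x,y),v^\circ\rangle=Z\bar x$ for all $x,y$. As $n_1/Z^2\in[14/9,2]$, it follows that

$$\phi(\sqrt{n_1}s\bar x)\le s^2,\qquad\text{and}\qquad \phi(\sqrt{n_1}s\bar x)\ge s^2/4\ \text{ if }\langle v,v^\circ\rangle^2\ge3/4.\tag{6}$$

② **Next, we compute the margins.** A sample outside cluster 1 coincides with its core and has all margins at least $1$. For $i$ in cluster 1 and $d\ge2$, the vectors $z_i$ and $g_d$ are orthonormal, so

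$$\mathcal M_{id}(V)=\tfrac{21}{25}-p^2+2\langle z_i,g_1\rangle .$$

If $i$ is not a target, then $\langle z_i,g_1\rangle\ge-p$. Its margins therefore exceed $1/4$, and they are at least $2/5$ when $H\ge0$. For a target with form $\pm x_h$,

$$\mathcal M_{id}(V)=\frac{H(4-H)}{100}+\frac45\,\phi(\sqrt{12m}\,x_h).\tag{7}$$

At $v=v^\circ$ we have $y=0$, $H\ge0$, and $12mx_h^2=12m/Z^2\ge8/3$. The target margins are then at least $\frac45(1-\sqrt{3/11})>1/3$. This verifies Assumption 2.

③ **We now show that every small perturbation yields nearly such an embedding.** Let $\|E\|\le\gamma/4$. Write $K+E=K_0+E'$, where $K_0=2U_0U_0^\top+P_{\mathcal W}$ and $\|E'\|\le2\gamma$. Let $\widetilde U_0$ hold the first $r-1$ eigenvectors of $K+E$, and let $\widetilde v$ be the $r$-th. By Weyl's inequality, their eigenvalues are within $2\gamma$ of $2$ and of $1$, respectively. Hence

$$\|(K_0-2I)\widetilde U_0\|\le4\gamma,\qquad\|(K_0-I)\widetilde v\|\le4\gamma .$$

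The eigenvalues of $K_0$ are $0,1,2$, so $\|(I-U_0U_0^\top)\widetilde U_0\|\le4\gamma$ and $\|(I-P_{\mathcal W})\widetilde v\|\le4\gamma$.

Let $v$ be the normalization of $P_{\mathcal W}\widetilde v$, and let $V=[U_0,v]$. Applying Eq. (2) to both blocks gives a top-$r$ basis $\widetilde U$ of $K+E$ with $\|\widetilde U-V\|\le8\gamma$. Equations (1) and (2) then give

$$\|vv^\top-v^\circ v^{\circ\top}\|=\|VV^\top-P\|\le8\gamma+\tfrac13\le\tfrac12 .$$

Thus $\langle v,v^\circ\rangle^2\ge3/4$.

④ **We deduce part (i).** If $F\ge0$, Eqs. (5) and (6) give $s^2/4\le H\le3/2$. By step ②, $\mathcal M(V)\ge s^2/160$. Lemma 1 shows that $\widetilde U$ has no zero row and that

$$\mathcal M(\widetilde U)\ge\frac{s^2}{160}-256\gamma\sqrt{40m}\ge\frac{s^2}{160}-\frac{s^2}{600}>\frac{s^2}{256}.$$

⑤ **Finally, we construct the attacks in part (ii).** Fix $h\in[m]$. Let $x'$ have entry $h$ equal to zero and all other entries equal to one, so $\bar x'=1-1/m$. Then

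$$\|v(x',0)\|^2=4m\bar x'+2ms^2\bar x'^2\le Z^2\bar x'.$$

The normalization $v'$ of $v(x',0)$ therefore satisfies $\langle v',v^\circ\rangle^2\ge1-1/m$.

The vector $v''=v(0,y^\star/\sqrt{n_1})$ is supported on the gadget samples, where $v'$ and $v^\circ$ vanish. Its squared norm is $2\mathcal E(y^\star)/n_1\le\mathcal E(y^\star)/(3m)<1$. Put

$$v=v''+\sqrt{1-\|v''\|^2}\;v',\qquad E=\gamma\,(vv^\top-v^\circ v^{\circ\top}).$$

By Eq. (3), $K+E$ has the same eigenvalues as $K$ and has top-$r$ basis $[U_0,v]$. Moreover,

$$\|E\|^2=\gamma^2\big(1-\langle v,v^\circ\rangle^2\big)\le\gamma^2\,\frac{1+\mathcal E(y^\star)}{m}.$$

For this $v$ we have $x_h=0$ and $H\le s^2-2s^2<0$. By Eq. (7), both targets with index $h$ have negative margins. All non-target samples keep their labels by step ②, so the partition changes. There are $2m=q/10$ targets. ∎

### Proof of Theorem 2

① **For regime (a), we encode Independent Set as a signed system.** Let $G$ be a graph on $N$ vertices with adjacency matrix $A_G$ and independence number $\alpha(G)$. Given an integer $1\le\theta<N$, deciding whether $\alpha(G)>\theta$ is NP-hard. Put $Q=\theta(I+A_G)-\mathbf 1\mathbf 1^\top$ and

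$$F(y)=\sum_{j,l=1}^NQ_{jl}\big[2\phi(y_j)+2\phi(y_l)-\phi(y_j+y_l)-\phi(y_j-y_l)\big].$$

Expanding the integer coefficients into repeated terms gives a signed system with $J\le6N^3$.

Let $\omega$ be the product of two independent standard Gaussians. Conditioning on one factor gives $\mathbb E\cos(\omega t)=(1+t^2)^{-1/2}$, so $\phi(t)=\mathbb E[1-\cos\omega t]$. By the cosine addition formula, the bracket above equals $2\,\mathbb E[(1-\cos\omega y_j)(1-\cos\omega y_l)]$. Therefore

$$F(y)=2\,\mathbb E\big[\xi^\top Q\,\xi\big],\qquad \xi_j=1-\cos\omega y_j\ge0.\tag{8}$$

② **This sum is either nonnegative everywhere or negative close to the origin.** The Motzkin–Straus theorem states that $\xi^\top(I+A_G)\xi\ge(\mathbf 1^\top\xi)^2/\alpha(G)$ for all $\xi\ge0$. If $\alpha(G)\le\theta$, Eq. (8) thus gives $F\ge0$ on all of $\mathbb R^N$.

Otherwise, let $S$ be an independent set of size $\theta+1$, so that $\mathbf 1_S^\top Q\mathbf 1_S=-(\theta+1)\le-2$. Take $y^\star=t\mathbf 1_S$ with $t=1/(5N^2)$. Jensen's inequality gives

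$$F(y^\star)\le-4\,\mathbb E(1-\cos\omega t)^2\le-4\phi(t)^2\le-\frac1{2500N^8}.$$

Each form is at most $2t$ in absolute value at $y^\star$, so $\mathcal E(y^\star)\le24N^3t^2\le1$.

③ **We choose the parameters for regime (a).** Let $m=(10^6rN^8)^{\lceil1/\delta\rceil}$, and let $s$ be the power of two with

$$\frac1{20000N^8m}<s^2\le\frac1{5000N^8m}.$$

Then $m\ge2\max\{J,r\}$ and $\eta\le(20m)^{-1-\delta}\le s^2/256$. If $\alpha(G)\le\theta$, Proposition 1(i) gives the Stable case. Otherwise $F(y^\star)\le-2ms^2$, and Proposition 1(ii) gives the Fragile case with radius at most $\gamma\sqrt{2/m}=\gamma\sqrt{40/q}$.

④ **For regime (b), we encode Max-Cut with a constant gap.** We use the following result (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). There is a rational $c_0\in(0,1)$ such that, given a graph with $b$ edges and an integer $0\le\theta\le b$, it is NP-hard to distinguish maximum cut at most $\theta$ from maximum cut at least $\theta+c_0b$.

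Introduce a variable $y_j$ for each vertex and one more variable $y_0$. Define

$$F_1(y)=\sum_{\text{edges }jl}\Big[\phi(y_j+y_l)+\sum_{\pm}\phi(y_j\pm2y_0)+\sum_\pm\phi(y_l\pm2y_0)\Big]-(3b-\theta)\,\phi(y_0).\tag{9}$$

This is a signed system with at most $8b$ terms.

Suppose the maximum cut is at most $\theta$. Fix $y$, and call a form *large* if its absolute value is at least $|y_0|$. At least one of $y_j\pm2y_0$ is large, and if only one is, then $|y_j|>|y_0|$. Cut the graph according to whether $y_j\ge0$. Every edge has at least two large forms. An uncut edge has at least three: if it has only two large vertex forms, then $|y_j+y_l|>2|y_0|$. There are thus at least $3b-\theta$ large forms, each contributing at least $\phi(y_0)$. Hence $F_1(y)\ge0$.

Suppose instead that some cut has at least $\theta+c_0b$ edges. Put $T=6/c_0$, $y_0^\star=T$, and $y_j^\star=\pm2T$ according to the cut. At most $3b-\theta-c_0b$ of the bracketed forms are nonzero, and each has absolute value $4T$. Using $\phi(T)\ge1-1/T$, the value and energy satisfy

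$$F_1(y^\star)\le-c_0b+3b/T=-c_0b/2,\qquad\mathcal E_1(y^\star)\le128T^2b .$$

⑤ **Finally, we choose the parameters for regime (b).** Let $m=(20rb)^{\lceil1/\delta\rceil}$, so that $m\eta\ge m^\delta/20\ge b$. Let $s$ be the power of two with $256\eta\le s^2<1024\eta$. Form $F$ by repeating every term of Eq. (9)

$$R=\lceil4ms^2/(c_0b)\rceil$$

times. Then $Rb\le(4096/c_0+1)m\eta$. Thus $J\le C'm\eta$ for an absolute constant $C'$. In the large-cut case we also have $\mathcal E(y^\star)\le C'm\eta$ and $F(y^\star)\le-2ms^2$.

With $\eta_0=\min\{2^{-12},1/(2C')\}$, all conditions of the construction hold. A small maximum cut gives the Stable case by Proposition 1(i). A large one gives the Fragile case by Proposition 1(ii), with radius at most $\gamma\sqrt{(1+C')\eta}$ because $m\eta\ge1$.

For fixed $r,k,\delta$, both reductions run in polynomial time. ∎

### Proof of Theorem 3

① **We first prove part (i).** Let $\|E\|\le\gamma\nu(\tau-\eta)/64$. This is at most $\gamma/16$, since $\nu\le1$ and $\tau\le4$. Equations (1) and (2) give a top-$r$ basis of $K+E$ with $\|\widetilde U-U\|<\nu(\tau-\eta)/32<\nu$. By Lemma 1, every margin changes by less than $\tau-\eta$.

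Under Assumption 2, any rational number in $[\gamma/(280\sqrt q),\gamma/(272\sqrt q)]$ is therefore a sound output. Since $\rho_0\le\gamma/2$, its loss is at most $140\sqrt q$.

② **For part (ii), we describe the reachable eigenspaces.** We use the notation of Appendix A. The map $\mathcal S$ preserves $\mathcal X$. In eigenvector coordinates it multiplies each entry by some $\lambda_a-\lambda_b\ge\gamma$, so

$$\|X\|_F\le\|\mathcal SX\|_F/\gamma.\tag{10}$$

Put $U_X=(U+X)(I+X^\top X)^{-1/2}$ and $P_X=U_XU_X^\top$. From $K(U+X)=(U+X)\Lambda-\mathcal SX$ we obtain

$$(I-P_X)K(U+X)=-(I-P_X)\mathcal SX.\tag{11}$$

*Claim A. If $\|E\|\le\gamma/4$, then $K+E$ has top-$r$ basis $U_X$ for some $X\in\mathcal X$ with $\|\mathcal SX\|_F\le2\sqrt r\|E\|$.*

By Eq. (1), the largest principal angle $\vartheta$ between the two top eigenspaces has $\sin\vartheta\le1/3$. For a top-$r$ basis $\widetilde U$ of $K+E$, take $X=\widetilde U(U^\top\widetilde U)^{-1}-U$. Then $\|U+X\|=1/\cos\vartheta$. Invariance of the eigenspace and Eq. (11) give

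$$(I-P_X)\mathcal SX=(I-P_X)E(U+X).$$

Every vector $w$ orthogonal to $U$ satisfies $\|(I-P_X)w\|\ge\cos\vartheta\,\|w\|$. Hence $\|\mathcal SX\|\le\|E\|/\cos^2\vartheta\le2\|E\|$. The claim follows because $\mathcal SX$ has $r$ columns.

*Claim B. If $X\in\mathcal X$ and $\|\mathcal SX\|<\gamma/2$, then $U_X$ is a top-$r$ basis of $K+E_X$ for some $E_X$ with $\|E_X\|\le\|\mathcal SX\|$.*

Take $E_X=-(I-P_X)KP_X-P_XK(I-P_X)$. Its norm is $\|(I-P_X)KU_X\|$, which is at most $\|\mathcal SX\|$ by Eq. (11). For $t\in[0,1]$, the matrix $K+E_{tX}$ has a positive gap and commutes with $P_{tX}$. Its top-$r$ projector $\Pi_t$ is therefore continuous in $t$ and commutes with $P_{tX}$. The number $\operatorname{Tr}(\Pi_tP_{tX})$ is thus a continuous integer, equal to $r$ at $t=0$. Hence $\Pi_1=P_X$.

③ **Next, we bound the error from linearizing the cores.** For $a\ne0$, $a+x\ne0$, and $z=a/\|a\|$, there is an absolute constant $C_2$ with

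$$\left\|\frac{a+x}{\|a+x\|}-z-\frac{(I-zz^\top)x}{\|a\|}\right\|\le C_2\frac{\|x\|^2}{\|a\|^2}.$$

This is Taylor's theorem when $\|x\|\le\|a\|/2$. Otherwise the left side is at most $2+\|x\|/\|a\|\le10\|x\|^2/\|a\|^2$.

Suppose $\|X\|_F\le1$ and $U+X$ has no zero row. Assumption 2 gives $A_{\ell c}/\|u_\ell\|^2\le2$, so the cores of $U+X$ are within $2C_2\|X\|_F^2$ of $\bar g_c(X)$. Also, $\|(I+X^\top X)^{-1/2}-I\|\le\|X\|^2/2$, so passing from $U+X$ to $U_X$ moves each normalized row by at most $\|X\|^2$.

Let $\overline{\mathcal M}_{id}(X)$ be the margin of the normalization of $u_i+X_i$ with respect to the cores $\bar g_c(X)$. All vectors involved have bounded norm. The two estimates and Lemma 1 therefore give an absolute constant $C_1\ge1$ with

$$|\mathcal M_{id}(U_X)-\overline{\mathcal M}_{id}(X)|\le C_1\|X\|_F^2.\tag{12}$$

④ **We now establish soundness and the loss bound.** Inequality (4) says exactly that $u_i+X_i\ne0$ and $\overline{\mathcal M}_{id}(X)>\eta/2$. Let $t\le t_{\max}$, and note that $t_{\max}<\gamma/4$. By Eq. (10), the error in Eq. (12) is at most $\eta/4$ whenever $\|\mathcal SX\|_F\le t$.

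If $\mathsf T(t)$ passes, Claim A shows that $K+E$ is $(\eta/4)$-safe for all $\|E\|\le t/(2\sqrt r)$. The output is therefore sound.

Conversely, let $t<\rho_\eta$. By Claim B, every tested $U_X$ has no zero row and has all margins above $\eta$. Then $\overline{\mathcal M}_{id}(X)>3\eta/4$, so the test passes. The algorithm thus stops at some

$$t\ge\min\{t_{\max},\rho_\eta/2\}\ge\rho_\eta\sqrt{\eta/C_1},$$

where we used $\rho_\eta\le\gamma/2$ and $\eta\le1/6$. Its loss is at most $2\sqrt{C_1r/\eta}$. Part (i) gives $\rho_\eta\ge\gamma\nu/384$, so there are $O(\log q)$ rounds.

⑤ **Finally, we implement the test in polynomial time.** Fix $i$ and $d$, and use coordinates on $\mathcal X$. Inequality (4) fails for some tested $X$ exactly when the following five equations have a real solution $(X,\alpha,\zeta,\psi_1,\psi_2,\psi_3)$:

$$\begin{gathered}\|\mathcal SX\|_F^2+\psi_1^2=t^2,\qquad\alpha=\psi_2^2,\qquad\alpha^2=\|u_i+X_i\|^2,\\ \zeta=\|\bar g_d\|^2-\|\bar g_{c_i}\|^2-\eta/2,\qquad\alpha\zeta+2\langle u_i+X_i,\bar g_{c_i}-\bar g_d\rangle+\psi_3^2=0 .\end{gathered}$$

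Each equation has degree at most two, because $\bar g_c$ is affine in $X$. Real solvability of a fixed number of quadratic equations with rational coefficients is decidable in time polynomial in the number of variables and the bit length (Grigoriev & Pasechnik, 2005, Theorem 1.2 and Corollary 1.6). Each round needs fewer than $nk$ such decisions.

It remains to make the coefficients rational. By root separation, $\log(1/\gamma)$ is polynomial in the input length. Compute an approximate eigendecomposition of $K$. Round its eigenvalues and the Householder vectors of its orthogonal factor. For any prescribed polynomial $\pi$ in the input length, this gives a matrix $K'$ with an exactly rational eigendecomposition and $\|K-K'\|\le2^{-\pi}$.

Each $\rho_\eta$ is a distance to a fixed set, so it changes by at most $2^{-\pi}$. For $\pi$ large enough, $\gamma$, $\nu$, and $\tau-\eta$ change by at most a factor of two, which affects only the absolute constants. Run the algorithm on $K'$ and subtract $2^{-\pi}$ from its output. In doing so, round $t_{\max}$ down by at most a factor of two, and round the coefficients of $\bar g_c$ so that each $\overline{\mathcal M}_{id}$ changes by at most $\eta/8$. Both implications in step ④ have slack $\eta/4$, so soundness and the loss bound are preserved. ∎
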